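# Trunk size for Lipschitz-valued operators on labelled conditional distributions, with an application to non exchangeable diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mekkaoui, Pham and Warin showed that continuous operators on the space $\mathcal M_\lambda$ of labelled laws can be approximated by sums of $r$ branch–trunk products, the error at the input $\mu$ being measured in $L^2(\mu)$. We determine how large $r$ must be in the worst case over continuous, square integrable operators whose outputs are 1-Lipschitz in the label and the state. The number of cylindrical features and the sizes of the subnetworks are unrestricted, and constants depend on the state dimension.

Let $e_n(\mu)$ be the $n$-point quantization error of $\mu$. For every training measure $\rho$, $O(n)$ terms give mean square error $O(\int e_n(\mu)^2\rho(d\mu))$. This is optimal, up to constant factors in $n$ and in the error, for every non-atomic $\rho$ whose samples have densities with respect to a common measure. If the error $O(e_n(\mu))$ is instead required at every $\mu\in\mathcal M_\lambda$ supported in the unit cube, the number of terms becomes $n(\log n)^{1+o(1)}$. Without the marginal constraint, no fixed finite trunk gives this guarantee.

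For non-atomic training measures on terminal laws of label–state diffusions with Lipschitz data and constant volatility $\sigma>0$, root mean square accuracy $\varepsilon$ takes of order $\varepsilon^{-1}(1+\sigma/\varepsilon)^d$ terms.

## 1 Introduction

**Motivation.** In non exchangeable mean field control, an agent has a label $u\in I=[0,1]$ and a state $x\in\mathbb R^d$. With $\lambda$ the uniform law on $I$, a population is an element of
$$\mathcal M_\lambda=\{\mu\in\mathcal P_2(I\times\mathbb R^d):\ \mathrm{pr}_1\sharp\mu=\lambda\}.$$
Feedback controls and decoupling fields are functions $V(z,\mu)$ of $z=(u,x)$ and $\mu\in\mathcal M_\lambda$. Mekkaoui, Pham and Warin [21] approximate them by the architecture DeepONetCyl,
$$\mathcal N(\mu)(z)=\sum_{k=1}^r\mathcal T_k(z)\,\mathcal B_k(\Phi_J(\mu)),\qquad \Phi_J(\mu)=(\langle\varphi_j,\mu\rangle)_{j\le J}.\tag{1.1}$$
The features $\varphi_j$ are continuous, and the trunk nets $\mathcal T_k$ and branch nets $\mathcal B_k$ are neural networks. Given a training measure $\rho$ on $\mathcal M_\lambda$, their Theorem 2.1 states that
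$$\int_{\mathcal M_\lambda}|V(\cdot,\mu)-\mathcal N(\mu)|_\mu^2\,\rho(d\mu)\tag{1.2}$$
can be made arbitrarily small, where $|\cdot|_\mu$ is the norm of $L^2(\mu)$. It gives no bound on the *trunk size* $r$. We ask how far it can be improved in this respect.

**Trunk size and quantization.** All outputs of (1.1) lie in one $r$-dimensional space. For an ordinary DeepONet the output norm is fixed, and the error is bounded below by a tail sum of covariance eigenvalues [18]. In (1.2) the norm changes with the input, so this bound does not apply. The relevant quantities turn out to be
$$e_n(\mu)^2=\inf_{|S|\le n}\int\operatorname{dist}(z,S)^2\,\mu(dz),\qquad Q_n(\rho)=\int e_n(\mu)^2\,\rho(d\mu).$$
The set $S$ is chosen after $\mu$, whereas the trunk is chosen before. In particular, $Q_n(\rho)$ can be far smaller than the squared quantization error of the mixture $\bar\mu=\int\mu\,\rho(d\mu)$, which may be infinite.

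**Main contributions.** We consider continuous operators whose outputs $V(\cdot,\mu)$ are 1-Lipschitz. Lower bounds are worst-case bounds over this class. As in the approximation theorem of [21], no modulus of continuity in $\mu$ is assumed, and we bound neither $J$ nor the sizes of the subnetworks.

1. For every $\rho$ and every square integrable operator in the class, a trunk of size $Cn$ brings (1.2) down to $CQ_n(\rho)$, with no logarithmic loss. The trunk comes from a random space whose law depends only on $n$ and $d$.
2. For every non-atomic $\rho$ whose samples are dominated by a common measure, a trunk of size $n/C$ cannot beat $Q_n(\rho)/C$. The upper bound is therefore sharp for each such training measure separately.
3. On the unit cube, a single trunk of size $Cn\log n$ gives error $Ce_n(\mu)$ at every $\mu\in\mathcal M_\lambda$. For large $n$, size $n\log n\cdot2^{-6\sqrt{\log\log n}}$ is not enough, even if the trunk depends on the operator and the error may be of order $e_n(\mu)\sqrt{\log n}$.
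4. We compute the trunk size, up to constants, for non-atomic training measures on label–state diffusions with Lipschitz data and constant volatility.

**Related work.** DeepONet was introduced in [19]. Its trunk error is analysed in [18, 13] for a fixed output norm. Cylindrical networks on spaces of measures are studied in [23, 21, 1]. We are not aware of earlier matching bounds on $r$ for the loss (1.2) under a general training measure. For one fixed measure, quantization [10] is related to the quadrature of Lipschitz functions in [8], and polynomial orders of Kolmogorov widths of Sobolev balls are studied in [17]. Our bounds need no regularity of the sequence $e_n(\mu)$.

Random multiscale series were used as regression features in [20]. Our Gaussian estimate follows the analysis of random subspaces in [12, 14]. Those works treat Hilbert balls, and the additional difficulty here is to handle the Lipschitz ball for arbitrary $\mu$ without a loss from the number of scales. We do so by combining Assouad's embedding with Whitney's extension theorem, a combination that Hajłasz [11] used to construct functions with large sets of critical values.

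The gap between guarantees in probability and guarantees for all inputs is familiar from compressed sensing [6]. The results closest to item 3 concern the recovery of $n$-sparse approximations, in earth mover's distance, on a grid with $N$ points. There, [16] gives a deterministic constant-factor scheme with $O(n\log N\log(N/n))$ measurements, and [3] proves a lower bound of order $n\log\log(N/n)$ by packing. That is a different problem, and we do not use these results. Our lower bound rests on an iterated cancellation argument.

**Outline of the paper.** Section 2 treats the mean square error and Section 3 the guarantee at every measure. Section 4 contains the application. Appendix A proves the interpolation lemma used in both upper bounds.

**Notations.**

- Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. Outside Section 4, $C$ denotes constants depending only on $d$.
- Networks are feedforward $\tanh$ networks of any size. They are dense in the continuous functions on any compact set, and in $L^p$ of any finite measure for $1\le p<\infty$ [15].
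- $\mathcal M_\lambda$ carries the distance $\mathcal W_2$. We write $K=[0,1]^{d+1}$, and $\mathcal M_\lambda(K)$ for the measures in $\mathcal M_\lambda$ supported in $K$.
- $\mathcal L$ is the class of continuous $V:I\times\mathbb R^d\times\mathcal M_\lambda\to\mathbb R$ such that every $V(\cdot,\mu)$ is 1-Lipschitz. The subclass $\mathcal L(\rho)$ is defined by $\int|V(\cdot,\mu)|_\mu^2\rho(d\mu)<\infty$.
- For a space $E$ of functions, $\operatorname{dist}_\mu(f,E)=\inf_{g\in E}|f-g|_\mu$.
- The map $e_n$ is 1-Lipschitz for $\mathcal W_2$. Its defining sets $S$ may be taken in any closed convex set carrying $\mu$. Projecting on the label gives
$$e_n(\mu)\ge\frac1{\sqrt{12}\,n},\qquad\mu\in\mathcal M_\lambda.\tag{1.3}$$

## 2 Trunk size for the mean square error

Let $\mathcal E_r(V,\rho)$ be the infimum of (1.2) over all networks (1.1) with $r$ terms. We call $\rho$ *dominated* if $\rho$-almost every $\mu$ is absolutely continuous with respect to one fixed $\sigma$-finite measure.

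### 2.1 Matching bounds

**Theorem 2.1.** *There is $C=C(d)$ such that the following holds for every probability measure $\rho$ on $\mathcal M_\lambda$ and every $n\ge1$ with $Q_n(\rho)<\infty$.*

*(i) If $r\ge Cn$, then $\mathcal E_r(V,\rho)\le C\,Q_n(\rho)$ for all $V\in\mathcal L(\rho)$.*

*(ii) If $\rho$ is non-atomic and dominated, there is a bounded $V\in\mathcal L$, depending on $\rho$ and $n$, such that $\mathcal E_r(V,\rho)\ge Q_n(\rho)/C$ for all $r\le n/C$.*

**Remark 2.2.** Neither hypothesis in (ii) can be dropped. If $\rho=\delta_{\mu_0}$, the single trunk function $V(\cdot,\mu_0)$ is exact. If $\rho$ is carried by the measures $\lambda\otimes\delta_a$, the single function $(u,x)\mapsto V(u,x,\lambda\otimes\delta_x)$ is exact. In both cases $\mathcal E_1(V,\rho)=0$, by Step n°3 below.

### 2.2 Proof of the upper bound

**Step n°1: Change of variables and sparse interpolation.**

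By Assouad's theorem [2], there are $m=m(d)$ and $\iota:\mathbb R^{d+1}\to\mathbb R^m$ with $\iota(0)=0$ and
$$C^{-1}|z-z'|\le|\iota z-\iota z'|^{3/2}\le|z-z'|.\tag{2.1}$$
In the variable $y=\iota z$, Lipschitz functions have smoothness $3/2$. Since $3/2$ is not an integer, sums over scales will converge geometrically.

For $F\in C^1(\mathbb R^m)$, let $\tau_{y'}F(y)=F(y')+\nabla F(y')\cdot(y-y')$, and set
$$\Delta F(y,y')=\frac{|F(y)-\tau_{y'}F(y)|}{|y-y'|^{3/2}}+\frac{|\nabla F(y)-\nabla F(y')|}{|y-y'|^{1/2}},\qquad[F]_S=\sup_{y\ne y'\in S}\Delta F(y,y').$$
An empty supremum is zero. The seminorm $[F]_S$ vanishes exactly when $F$ has the same values and gradients on $S$ as some affine function.

**Lemma 2.3** (Sparse interpolation). *There are a countable set $\mathcal A$ and a $C^1$ map $\Psi:\mathbb R^m\to\ell^1(\mathcal A)$, vanishing with its derivative at $0$, such that the functions $F_c=\langle c,\Psi\rangle$, $c\in\ell^\infty(\mathcal A)$, satisfy the following.*

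*(a) $[F_c]_{\mathbb R^m}\le C\|c\|_\infty$, and $\|\Psi(y)-\tau_{y'}\Psi(y)\|_1\le C|y-y'|^{3/2}$.*

*(b) To each finite $S\subset\mathbb R^m$ corresponds a set $\Gamma(S)\subset\mathcal A$, increasing with $S$, with $|\Gamma(S)|\le C|S|$. For every $F\in C^1(\mathbb R^m)$ there is $c$ supported in $\Gamma(S)$ with $\|c\|_\infty\le C[F]_S$ and $[F-F_c]_S=0$.*

The proof is in Appendix A. We use the lemma as follows. Let $f$ be 1-Lipschitz and let $S\subset I\times\mathbb R^d$ be finite and nonempty. Let $F^f$ be any $C^1$ function with value $f(z)$ and gradient $0$ at $\iota z$, for each $z\in S$. By (2.1), $[F^f]_{\iota S}\le C$.

If $[F^f-F_c]_{\iota S}=0$, there is an affine function $a$ such that $a+F_c$ has these same values and gradients. Applying (a) at a point of $S$ nearest to $z$ gives
$$|f(z)-(a+F_c)(\iota z)|\le C(1+\|c\|_\infty)\operatorname{dist}(z,S)\quad\text{for all }z.\tag{2.2}$$

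**Step n°2: A random trunk that does not depend on the measure.**

**Proposition 2.4.** *For each $n$ there is a random space $E$, spanned by at most $Cn$ Borel functions and with law depending only on $n$ and $d$, such that for every $\mu\in\mathcal M_\lambda$ we have $E\subset L^2(\mu)$ almost surely and*
$$\mathbb E\Big[\sup_{f\ 1\text{-Lipschitz}}\operatorname{dist}_\mu(f,E)^2\Big]\le C\,e_n(\mu)^2 .$$

*Proof.* Let $k=C_1n$, where $C_1=C_1(d)\ge4$ is a large integer. Let $(\gamma_\alpha)_{\alpha\in\mathcal A}$ be independent standard Gaussian vectors in $\mathbb R^{2k}$. For $v\in\ell^2(\mathcal A)$ put $\gamma(v)=\sum_\alpha v_\alpha\gamma_\alpha$, summed in a fixed order and set to $0$ on the null event where the series diverges. Define
$$T(z)=\gamma(\Psi(\iota z)).$$
Let $E$ be spanned by $1$ and the coordinates of $\iota$ and $T$. Since $\mathbb E|T(z)|^2\le Ck|z|^2$, we have $E\subset L^2(\mu)$ almost surely.

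Fix $\mu$ and write $e=e_n(\mu)$. Choose $S$ with $|S|\le n$ and $|\operatorname{dist}(\cdot,S)|_\mu\le2e$, and a Borel nearest-point map $\pi$ onto $S$. Put
$$D(z)=\Psi(\iota z)-\tau_{\iota\pi(z)}\Psi(\iota z).$$
By Lemma 2.3(a), $\|D(z)\|_2\le C\operatorname{dist}(z,S)$. Hence the operator $\mathbf D:\ell^2\to L^2(\mu)$, $\mathbf Dv=\langle v,D(\cdot)\rangle$, has Hilbert–Schmidt norm at most $Ce$.

If $C_1$ is large, there is a $k$-dimensional space $W\subset\ell^2$ containing

- the coordinate vectors indexed by $\Gamma(\iota S)$;
- the vectors $\Psi(y)$ and $\partial_i\Psi(y)$, for $y\in\iota S$ and $i\in[m]$;
- the first $n$ right singular vectors of $\mathbf D$.

Let $\Pi$ be the orthogonal projection onto $W^\perp$. Then $\Pi\Psi(\iota z)=\Pi D(z)$, and $\|\mathbf D\Pi\|^2\le Ce^2/n$.

Identify $W$ with $\mathbb R^k$ through an orthonormal basis $(w_i)$. Let $G$ be the $k\times2k$ matrix with rows $\gamma(w_i)$, and define $H:\mathbb R^{2k}\to L^2(\mu)$ by $Hb=b\cdot\gamma(\Pi D(\cdot))$. Then $G$ is a standard Gaussian matrix, and $H$ is the product of $\mathbf D\Pi$ with a standard Gaussian matrix having $2k$ columns. The two are independent. The standard bounds for such matrices [12, Propositions 10.1, 10.3 and 10.4], extended to Hilbert–Schmidt operators by finite rank approximation, give
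$$\mathbb E\|G^\dagger\|^2\le\frac Ck,\qquad\mathbb E\|H\|^2\le C\big(\|\mathbf D\Pi\|_{HS}^2+k\|\mathbf D\Pi\|^2\big)\le Ce^2.\tag{2.3}$$
Here $G^\dagger$ is the pseudo-inverse, and $GG^\dagger$ is the identity almost surely.

Given $f$, apply Lemma 2.3(b) to $F^f$ and $\iota S$. We obtain $c\in W$ with $\|c\|_\infty\le C$ and $\|c\|_2\le C\sqrt n$, for which (2.2) holds. Put $b=G^\dagger c$. Splitting $\Psi(\iota z)$ along $W\oplus W^\perp$ shows that, almost surely and for all $f$,
$$b\cdot T=F_c\circ\iota+Hb\qquad\mu\text{-a.e.}$$
The function $g=a\circ\iota+b\cdot T$ belongs to $E$, and
$$|f-g|_\mu\le Ce+C\sqrt n\,\|H\|\,\|G^\dagger\|.$$
The right side does not depend on $f$. We conclude by (2.3) and independence. ∎

**Step n°3: Passage to neural networks.**

Let $V\in\mathcal L(\rho)$, and now write $T=(T_1,\dots,T_r)$ for all the functions spanning $E$. When they lie in $L^2(\mu)$, the distance to $E$ is an infimum over rational coefficients, so it is jointly measurable. By Fubini's theorem, some realization of $T$ lies in $L^2(\mu)$ for $\rho$-almost every $\mu$ and satisfies
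$$\int\operatorname{dist}_\mu(V(\cdot,\mu),E)^2\rho(d\mu)\le CQ_n(\rho).$$
Taking the first nearly optimal vector in an enumeration of $\mathbb Q^r$ gives a Borel map $B$ such that $B(\mu)\cdot T(z)$ attains this error up to any prescribed tolerance.

Replace $T$ by $T\mathbf 1_{|T|\le M}$ and $B$ by $B\mathbf 1_{|B|\le M}$. The new squared error is dominated by $|V-B\cdot T|^2+|V|^2$, so its integral converges to the old one as $M\to\infty$. We may thus assume that $T$ and $B$ are bounded.

Each $T_k$ is then a limit of networks in $L^4(\bar\mu)$. Take bounded continuous functions $(\varphi_j)_{j\ge1}$ that separate probability measures. Since $\mathcal M_\lambda$ is Polish, the maps $\langle\varphi_j,\cdot\rangle$ generate its Borel $\sigma$-field. By martingale convergence and the density of networks, each $B_k$ is a limit in $L^4(\rho)$ of functions $\mathcal B_k\circ\Phi_J$. By the Cauchy–Schwarz inequality, the products converge in $L^2(\rho(d\mu)\mu(dz))$. The number of terms has not changed, which proves (i). ∎

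### 2.3 Proof of the lower bound

**Step n°1: Disjoint bumps that carry the quantization error.**

The radius function in the next proof comes from the facility location problem [22, 4].

**Lemma 2.5.** *There is $c_0=c_0(d)>0$ with the following property. For every $\mu\in\mathcal M_\lambda$ and $n\ge1$, there are finitely many bounded 1-Lipschitz functions $f_1,\dots,f_N$ with disjoint supports such that*
$$\max_i|f_i|_\mu^2\le\frac{e_n(\mu)^2}n,\qquad\sum_i|f_i|_\mu^2\ge4c_0\,e_n(\mu)^2 .$$

*Proof.* Put $e=e_n(\mu)$ and $\theta=e^2/n$. For $z\in\mathbb R^{d+1}$ let
$$R(z)=\min\{t>0:\ t^2\mu(\bar B(z,t))\ge\theta\}.$$
This function is 1-Lipschitz, is at least $\sqrt\theta$, and tends to infinity with $|z|$. We claim that
$$\int R^2\,d\mu\ge e^2/16.\tag{2.4}$$

Choose points successively: $z_i$ minimizes $R$ on the closed set $\{z:|z-z_j|\ge4R(z)\text{ for all }j<i\}$, as long as this set is nonempty. The radii $R_i=R(z_i)$ are nondecreasing, so the balls $B_i=\bar B(z_i,R_i)$ are disjoint.

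If $z\in B_i$ and $R(z)<R_i$, then $|z-z_j|<4R(z)$ for some $j<i$. Hence $4R_i\le|z_i-z_j|\le R_i+4R(z)$. It follows that $R\ge\frac34R_i$ on $B_i$, and that $\int_{B_i}R^2d\mu\ge\frac9{16}\theta$. This proves (2.4) if at least $n$ points are chosen. Otherwise the process stops at a set $S$ of fewer than $n$ points with $\operatorname{dist}(\cdot,S)\le4R$, and (2.4) follows again.

Partition $\mathbb R^{d+1}$ into the maximal dyadic cubes $Q$ whose diameter $h_Q$ satisfies $4h_Q\le\inf_QR$. Maximality gives $R\le10h_Q$ on $Q$. Let $z_Q$ be the centre of $Q$, and put $f_Q=(h_Q-|\cdot-z_Q|)_+$. Since $h_Q<R(z_Q)$, we have $|f_Q|_\mu^2\le\theta$. Since $f_Q\ge R/20$ on $Q$, (2.4) gives $\sum_Q|f_Q|_\mu^2\ge e^2/6400$.

On the support of $f_Q$ we have $3h_Q\le R\le11h_Q$. Intersecting supports therefore have comparable sizes, and each support meets at most $C$ others. Split the family into $C+1$ subfamilies with disjoint supports. A large finite part of the subfamily with the largest sum has the required properties. ∎

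For $\epsilon\in\{\pm1\}^N$, the function $f_\epsilon=\sum_i\epsilon_if_i$ is 1-Lipschitz. Let $\nu\le\mu$ be a measure with $\sum_i|f_i|_\nu^2\ge2c_0e_n(\mu)^2$, and let $E$ be any space of Borel functions of dimension $r\le c_0n$. Write $\Pi$ for the orthogonal projection of $L^2(\nu)$ onto $E\cap L^2(\nu)$. The $f_i$ are orthogonal, so $\sum_i|\Pi f_i|_\nu^2\le r\max_i|f_i|_\nu^2$. Hence
$$2^{-N}\sum_\epsilon\operatorname{dist}_\nu(f_\epsilon,E)^2=\sum_i\big(|f_i|_\nu^2-|\Pi f_i|_\nu^2\big)\ge c_0\,e_n(\mu)^2.\tag{2.5}$$
The case $\nu=\mu$ shows that, up to constant factors in the dimension and the error, even a space designed for $\mu$ cannot improve on Proposition 2.4.

**Step n°2: Construction of the operator.**

Given $\mu$ and its bumps, choose a ball $O(\mu)$ around $\mu$ for the metric $\mathcal W_2+\|\cdot\|_{TV}$, so small that:

- $e_n\le2e_n(\mu)$ on $O(\mu)$;
- for any $2^N$ measures $\mu_\epsilon\in O(\mu)$, the minimum $\nu=\mu\wedge\bigwedge_\epsilon\mu_\epsilon$ satisfies $\sum_i|f_i|_\nu^2\ge2c_0e_n(\mu)^2$.

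The second condition can be met because the $f_i$ are bounded and $\|\mu-\nu\|_{TV}\le\sum_\epsilon\|\mu-\mu_\epsilon\|_{TV}$. Since $\mu_\epsilon\ge\nu$, (2.5) yields
$$2^{-N}\sum_\epsilon\ \inf_{\mu'\in O(\mu)}\operatorname{dist}_{\mu'}(f_\epsilon,E)^2\ge c_0\,e_n(\mu)^2\qquad\text{whenever }\dim E\le c_0n.\tag{2.6}$$

These balls are Borel, because total variation is lower semicontinuous. The measures dominated by a fixed $\sigma$-finite measure form a separable set for this metric. Thus countably many balls $O(\mu_j)$ cover a set of full $\rho$-measure. We can therefore choose finitely many disjoint Borel sets $A_j\subset O(\mu_j)$ with
$$\sum_j\int_{A_j}e_n^2\,d\rho\ge Q_n(\rho)/2 .$$

Let $f_{j,\epsilon}$, $\epsilon\in\{\pm1\}^{N_j}$, be the functions attached to $\mu_j$. As $\rho$ is non-atomic and inner regular, $A_j$ contains disjoint compact sets $A_{j,\epsilon}$, each of measure at least $2^{-N_j-1}\rho(A_j)$. Choose continuous functions $\chi_{j,\epsilon}:\mathcal M_\lambda\to[0,1]$ with disjoint supports and equal to $1$ on $A_{j,\epsilon}$. Then
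$$V(z,\mu)=\sum_{j,\epsilon}\chi_{j,\epsilon}(\mu)f_{j,\epsilon}(z)\tag{2.7}$$
is bounded and belongs to $\mathcal L$. Apply (2.6) to the span of the trunk nets. For every network with $r\le c_0n$ terms, the error (1.2) is at least
$$\sum_j\tfrac12\rho(A_j)\,c_0\,e_n(\mu_j)^2\ \ge\ \frac{c_0}{16}\,Q_n(\rho).$$
This proves (ii). ∎

## 3 Trunk size for a guarantee at every measure

The proof in [21] passes through uniform approximation over compactly supported laws. It is natural to ask whether the average over $\rho$ can likewise be removed from Theorem 2.1(i). On $\mathcal M_\lambda(K)$ this is possible at the price of a factor $\log n$, and almost all of this factor is necessary.

### 3.1 Nearly matching bounds

**Theorem 3.1.** *(i) For every $n\ge2$ there are $r\le Cn\log n$ trunk nets, depending only on $n$ and $d$, with the following property. For every $V\in\mathcal L$, some network (1.1) with these trunk nets satisfies*
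$$|V(\cdot,\mu)-\mathcal N(\mu)|_\mu\le C\,e_n(\mu)\qquad\text{for all }\mu\in\mathcal M_\lambda(K).$$

*(ii) For every sufficiently large $n$ there is a bounded $V\in\mathcal L$ such that every network (1.1) with*
$$r\le n\log n\cdot2^{-6\sqrt{\log\log n}}\tag{3.1}$$
*satisfies $|V(\cdot,\mu)-\mathcal N(\mu)|_\mu\ge(\log n)\,e_n(\mu)$ for some $\mu\in\mathcal M_\lambda(K)$.*

**Remark 3.2** (Role of the marginal constraint). No finite-dimensional space $E$ satisfies $\operatorname{dist}_\mu(f,E)\le C'e_3(\mu)$ for all 1-Lipschitz $f$ and all probability measures $\mu$ on $K$, whatever the constant $C'$.

To see this, let $z_j=(2^{-j},0,\dots,0)$ and $\ell_j(g)=2^j(g(z_j)-g(0))$ for $j\in[L]$. Give the span of the restrictions $\ell_j|_E$ the norm whose unit ball is their absolutely convex hull. If $0<\eta\le1/2$ and $L>(3/\eta)^{\dim E}$, a volume comparison shows that two of them, say $\ell_k$ and $\ell_{k'}$, are within distance $\eta$. Thus $\sum_ja_j\ell_j=0$ on $E$, for some $a$ within $\ell^1$-distance $\eta$ of $\mathbf 1_k-\mathbf 1_{k'}$.

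Let $\mu=\kappa\sum_j|a_j|4^j(\delta_{z_j}+\delta_0)$, where $\kappa$ normalizes the mass. The centres $0,z_k,z_{k'}$ give $e_3(\mu)^2\le\kappa\eta$. For $f=(2^{-k-1}-|\cdot-z_k|)_+$ and any $g\in E$, the Cauchy–Schwarz inequality gives
$$\tfrac1{16}\le\Big(\sum_ja_j\ell_j(f-g)\Big)^2\le\frac6\kappa\,|f-g|_\mu^2 .$$
Since $\eta$ is arbitrary, the claim follows.

### 3.2 Proof of the upper bound

**Step n°1: Construction of the space.**

Let $\mathbb G=\{0,\frac1n,\dots,1\}^{d+1}$ and $N=|\Gamma(\iota\mathbb G)|\le C(n+1)^{d+1}$. We identify $\mathbb R^N$ with the sequences supported in $\Gamma(\iota\mathbb G)$. By the Kashin–Garnaev–Gluskin theorem [9], for each $k\ge1$ there is a subspace $Y\subset\mathbb R^N$ of dimension at most $k$ such that
$$\min_{c\in Y}\|c-c^0\|_\infty\le C\sqrt{\log(2N)/k}\ \|c^0\|_2\qquad\text{for all }c^0\in\mathbb R^N .$$
Take $k=\lceil C_2n\log n\rceil$.

Let $S\subset\mathbb G$ have at most $n$ points, and let $F\in C^1(\mathbb R^m)$. Lemma 2.3(b) gives $c^0$, supported in $\Gamma(\iota S)\subset\Gamma(\iota\mathbb G)$, with $[F-F_{c^0}]_{\iota S}=0$ and $\|c^0\|_2\le C\sqrt n\,[F]_{\iota S}$. Hence some $c\in Y$ has $\|c-c^0\|_\infty\le CC_2^{-1/2}[F]_{\iota S}$. If $C_2=C_2(d)$ is large, Lemma 2.3(a) gives
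$$\|c\|_\infty\le C[F]_{\iota S},\qquad[F-F_c]_{\iota S}\le\tfrac12[F]_{\iota S}.$$
Repeat this with $F-F_c$ in place of $F$, and sum the geometric series. We obtain $c\in Y$ with $\|c\|_\infty\le C[F]_{\iota S}$ and $[F-F_c]_{\iota S}=0$.

Let $E=\{(a+F_c)\circ\iota:\ a\text{ affine},\ c\in Y\}$. By (2.2), for every such $S$ and every 1-Lipschitz $f$, some $g\in E$ satisfies $|f-g|\le C\operatorname{dist}(\cdot,S)$. Given $\mu\in\mathcal M_\lambda(K)$, choose $S$ by rounding a nearly optimal quantizer to $\mathbb G$. Then, by (1.3),
$$|f-g|_\mu\le C(e_n(\mu)+1/n)\le Ce_n(\mu).$$

**Step n°2: Passage to neural networks.**

The functions $g-f(0)$ above form a bounded subset of the finite-dimensional space $E|_K$. Replace a basis of this space by sufficiently close networks, and add the constant function. This gives trunk nets $\mathcal T=(\mathcal T_k)$ and costs at most $1/n$ in the uniform norm.

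Given $V\in\mathcal L$, for each $\mu$ there is now a vector $b$ with $|V(\cdot,\mu)-b\cdot\mathcal T|_\mu<Ce_n(\mu)$. This condition is open in $\mu$ and convex in $b$. A partition of unity on the compact set $\mathcal M_\lambda(K)$ therefore gives a continuous choice $b(\mu)$. By the Stone–Weierstrass theorem and the density of networks, $b$ is a uniform limit of maps $\mathcal B\circ\Phi_J$. This costs another $1/n$, which (1.3) absorbs. ∎

### 3.3 Proof of the lower bound

We construct many finite differences, arranged in trees. For any small trunk space, we find a linear relation among them that is concentrated on one level of a few branches. We then turn this relation into a measure that is easy to quantize and on which the trunk fails.

It suffices to treat $d=1$. For $d>1$, place the measures on $\{x_2=\dots=x_d=0\}$ and let the functions ignore these coordinates. Throughout, $n$ is large, and
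$$t=\lceil\sqrt{\log\log n}\,\rceil,\quad P=2^t,\quad M=\Big\lfloor\frac n{4P}\Big\rfloor,\quad A=2^{8P},\quad L=\Big\lfloor\frac{\log M}{4\log(4A)}\Big\rfloor,$$
$$\delta=(\log n)^{-4},\qquad\beta=M/P^3 .$$
We have $P=(\log n)^{o(1)}$, $P/\log\log n\to\infty$, and $\frac{\log n}{50P}\le L\le\log n\le P^t$. Condition (3.1) implies $r\le64\,n\log n/P^6$, while $\beta L\ge n\log n/(250P^5)$. Hence
$$r\log(1+\delta^{-2})<\beta L.\tag{3.2}$$
Let $E$ be the span of the trunk nets.

**Step n°1: Trees of finite differences.**

Cut $I$ into $M$ consecutive intervals $I_j$ of equal length, called slices. Let $q=\lceil\sqrt M\rceil$ and $h_k=(4A)^{-k}/q$, so that $h_L\ge M^{-3/4}/2$.

Over each slice we build an $A$-ary tree of intervals in the state variable. The root over $I_j$ is $[i/q,(i+1)/q]$, where $i=j\bmod q$. A node $v$ of level $k$ is an interval $[x_v,x_v+h_k]$. Its children are the $A$ intervals of length $h_{k+1}$ that fill its first quarter. Nodes over different slices are regarded as distinct.

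For a node $v$ of level $k\in[L]$ over $I_j$, let $\omega_v^-$ and $\omega_v^+$ be the uniform probability measures on the segments $I_j\times\{x_v+h_k/2\}$ and $I_j\times\{x_v+3h_k/4\}$. Define
$$\ell_v(g)=\frac{\langle g,\omega_v^+-\omega_v^-\rangle}{h_k},\qquad\nu_v=\frac{\omega_v^++\omega_v^-}{h_k^2},\qquad f_v=\Big(\frac{h_k}4-\operatorname{dist}(\cdot,\operatorname{supp}\omega_v^+)\Big)_+ .$$
The function $f_v$ is positive only at heights in $(x_v+h_k/2,x_v+h_k)$ and at labels within $h_k/4$ of $I_j$. Two different slices with the same root interval are at distance at least $(q-1)/M\ge h_0/2$. Consequently, the $f_v$ of a given level are positive on disjoint sets, and
$$\ell_v(f_v)=\tfrac14,\qquad\ell_{v'}(f_v)=0\quad(v'\ne v),\qquad\ell_v(g)^2\le2\int g^2d\nu_v.\tag{3.3}$$

Choose $\mathcal C\subset[A]^M$ with $|\mathcal C|=2^M$, such that any two elements agree in fewer than $M/(4P)$ coordinates. The greedy Gilbert–Varshamov choice works, since each element excludes at most $2^MA^{M-M/(4P)}=2^{-M}A^M$ candidates.

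A *word* is an element $w\in\mathcal C^L$. It selects one branch in each tree: coordinate $j$ of its $k$-th letter selects the child at level $k$ over $I_j$. The nodes of $w$ are thus indexed by $(k,j)\in[L]\times[M]$, and those of level $k$ depend only on the first $k$ letters.

**Step n°2: One linear relation for each word.**

We use a determinant argument familiar from online row sampling [7]. Fix a word $w$. Restricted to $E$, the functionals of its nodes are vectors $a_{k,j}$ that span a Euclidean space of dimension at most $r$. On this space let $\Sigma=\sum_{k,j}a_{k,j}a_{k,j}^\top$.

Start from $\Xi=\delta^2\Sigma$ and visit the pairs $(k,j)$ in lexicographic order. Whenever $a_{k,j}^\top\Xi^{-1}a_{k,j}>1$, *mark* the node and add $a_{k,j}a_{k,j}^\top$ to $\Xi$. Each mark at least doubles $\det\Xi$, and $\Xi\preceq(1+\delta^2)\Sigma$ throughout. By (3.2), there are fewer than $\beta L$ marks.

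Let $b(k)$ be the number of marks at levels at most $k$, and let $k=k(w)$ minimize $b(k)-\beta k$ over $0\le k\le L$. Then $k\ge1$, and
$$b(k)-b(k')\le\beta(k-k')\qquad\text{for }0\le k'<k.\tag{3.4}$$

Let $\Xi_k$ be the matrix after level $k$ has been visited. Every unmarked node of this level satisfies $a_{k,j}^\top\Xi_k^{-1}a_{k,j}\le1$. By averaging over signs, some signed sum $\xi=\sum\pm a_{k,j}$ over these nodes satisfies $\xi^\top\Xi_k^{-1}\xi\le M$. With $y=\Xi_k^{-1}\xi$, we get
$$\xi=\sum\nolimits'\langle a,y\rangle a+\delta^2\sum\langle a,y\rangle a,\qquad\sum\nolimits'\langle a,y\rangle^2+\delta^2\sum\langle a,y\rangle^2\le M .$$
Here $\sum'$ runs over the marked nodes of level at most $k$, and $\sum$ over all nodes of $w$.

Define a vector $p(w)$, indexed by nodes, as follows. At the unmarked nodes of $w$ of level $k$, it equals the chosen signs. At the marked nodes of level at most $k$, it equals $-\langle a,y\rangle$ rounded towards zero to a multiple of $\delta$. It is zero elsewhere. Collect the rounding errors and the terms $-\delta^2\langle a,y\rangle$ in a vector $p'(w)$, also supported on the nodes of $w$. Then
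$$\sum_v\big(p_v(w)+p'_v(w)\big)\ell_v=0\ \text{ on }E,\qquad\|p(w)\|_2\le\sqrt{2M},\qquad\|p'(w)\|_2\le2\delta\sqrt{LM}.\tag{3.5}$$

**Step n°3: Cancellation of the coarser levels.**

Fix $k$ such that $k(w)=k$ for at least a fraction $1/L$ of all words. Put
$$k_0=k,\qquad k_{s+1}=\max(k_s-P^s,0),\qquad H_s=\{k_{s+1}+1,\dots,k_s\}.$$
Let $s^*$ be the last index with $k_{s^*}\ge1$. For $1\le s\le s^*$ we have $P^{s-1}<k\le L\le P^t$. In particular $s^*\le t$.

Let $1\le s\le s^*$ and $k(w)=k$. View the restriction of $p(w)$ to the levels in $H_s$ as a vector indexed by $[L]\times[M]$. Its entries lie in $\delta\mathbb Z$, and its $\ell^1$ norm is at most $LM$. By (3.4), it has at most $N_s=\lceil2\beta P^s\rceil$ nonzero entries, and $M/P^2\le N_s\le LM$. Let $\mathcal P_s$ be the set of all vectors with these three properties. Counting supports, signs and absolute values gives
$$|\mathcal P_s|\le\binom{LM}{N_s}2^{N_s}\binom{\lfloor LM/\delta\rfloor+N_s}{N_s}\le\big(CL^2P^4/\delta\big)^{N_s}.$$
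Thus $\log|\mathcal P_s|\le CMP^{s-3}\log\log n$. Since $P/\log\log n\to\infty$,
$$|\mathcal P_s|^P\le2^{MP^{s-1}/2}.\tag{3.6}$$

Call a prefix in $\mathcal C^{k_s}$ *$s$-good* if it extends to $2^s$ words $w^i$ such that:

- $k(w^i)=k$ for all $i$, and the prefixes of length $k$ of these words are pairwise distinct;
- some signed sum $\sum_i\pm p(w^i)$ vanishes at all nodes whose level lies in $H_1\cup\dots\cup H_s$.

Let $\pi_s$ be the proportion of $s$-good prefixes. Then $\pi_0\ge1/L$.

Let $1\le s\le s^*$, and fix one such signed sum for each $(s-1)$-good prefix. A given prefix of length $k_s$ has $2^{MP^{s-1}}$ extensions of length $k_{s-1}$, and all of them have the same nodes at the levels in $H_s$. On these nodes, the signed sum of a good extension is a sum of $2^{s-1}$ elements of the symmetric set $\mathcal P_s$. It therefore takes at most $|\mathcal P_s|^P$ values.

If there are more good extensions than this, two of the sums agree on $H_s$. Their difference shows that the given prefix is $s$-good. By (3.6), it follows that $\pi_{s-1}\le\pi_s+2^{-M/2}$. Hence $\pi_{s^*}\ge1/L-t2^{-M/2}>0$.

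We obtain at most $P$ words and signs such that $p=\sum_i\pm p(w^i)$ is supported on level $k$. Put $p'=\sum_i\pm p'(w^i)$ with the same signs, and $c=p+p'$. Let $\mathsf N$ be the set of nodes of these words, and $\mathsf N_k$ the set of those of level $k$.

We check that the cancellation has not removed level $k$. Each other word differs from $w^1$ in one of the first $k$ letters, so it shares fewer than $M/(4P)$ nodes of level $k$ with $w^1$. By (3.4), $w^1$ has at most $\beta\le M/4$ marks at level $k$. Therefore $|p_v|=1$ for at least $M/2$ nodes. Also, by (3.5), $\|p'\|_1\le2P\delta LM\le M/4$.

Set $\theta_v=1$ on $\mathsf N_k$ and $\theta_v=\delta$ on $\mathsf N\setminus\mathsf N_k$. Using (3.5) once more, we have
$$\sum_{v\in\mathsf N}c_v\ell_v=0\text{ on }E,\qquad\sum_{v\in\mathsf N_k}|c_v|\ge\frac M4,\qquad\sum_{v\in\mathsf N}\frac{c_v^2}{\theta_v}\le2\|p\|_2^2+\frac2\delta\|p'\|_2^2\le5P^2M.\tag{3.7}$$

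**Step n°4: The hard measure.**

Let $\kappa_0=h_L^2/(4PM)$, and take any $\kappa\in[\kappa_0/2,\kappa_0]$. The measure $\kappa\sum_{v\in\mathsf N}\theta_v\nu_v$ is uniform in the label on each slice. It gives each slice a mass of at most
$$2\kappa h_L^{-2}(P+\delta PL)\le1/M .$$
Complete it to a measure $\mu\in\mathcal M_\lambda(K)$ by spreading the missing mass uniformly on the segments $I_j\times\{0\}$.

The function $f=\sum_{v\in\mathsf N_k}\operatorname{sign}(c_v)f_v$ is 1-Lipschitz. For $g\in E$, (3.3), (3.7) and the Cauchy–Schwarz inequality give
$$\Big(\frac M{16}\Big)^2\le\Big(\sum_vc_v\ell_v(f-g)\Big)^2\le5P^2M\sum_v\theta_v\ell_v(f-g)^2\le\frac{10P^2M}\kappa\,|f-g|_\mu^2 .$$
Hence $\operatorname{dist}_\mu(f,E)^2\ge\kappa M/(2560P^2)$.

To quantize $\mu$, place centres above the midpoint of each slice, at the following heights: zero, the two heights of each node of $\mathsf N_k$ over that slice, and $x_v$ for each node $v\in\mathsf N$ of level $L$ over that slice. This uses at most $(3P+1)M\le n$ centres. Every node of $\mathsf N$ of level $l$ contains a node of $\mathsf N$ of level $L$ over the same slice, so its segments are within vertical distance $h_l$ of a centre. Therefore
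$$e_n(\mu)^2\le M^{-2}+2\kappa\delta PLM .$$
Since $\kappa M\ge M^{-3/2}/(32P)$, we conclude that
$$\frac{e_n(\mu)^2}{\operatorname{dist}_\mu(f,E)^2}\le CP^3\big(M^{-1/2}+\delta L\big)\le(\log n)^{-2}.\tag{3.8}$$

It remains to choose one operator that works for all $E$. The pair $(\mu,f)$ is determined by $\kappa$ and by the data $(\mathsf N,k,(\operatorname{sign}c_v)_{v\in\mathsf N_k})$. These data range over a finite set. Fix in advance a value of $\kappa$ for each choice of the data, in such a way that the resulting measures are distinct. As in (2.7), there is a bounded $V\in\mathcal L$ with $V(\cdot,\mu)=f$ for each of these finitely many pairs. Then (3.8) proves (ii). ∎

## 4 Application to non exchangeable mean field systems

Fix $\Lambda,T>0$. For $\sigma>0$, let $\mathcal D_\sigma\subset\mathcal M_\lambda$ be the set of laws of $(U,X_T)$, where
$$dX_t=b(t,U,X_t)\,dt+\sigma\,dW_t,\qquad X_0=\xi(U).$$
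Here $U\sim\lambda$ is independent of the $d$-dimensional Brownian motion $W$. The maps $\xi$ and $b(t,\cdot,\cdot)$ are $\Lambda$-Lipschitz, $b$ is measurable, and $b(\cdot,0,0)$ is bounded.

This covers the controlled label–state dynamics of [21] with constant volatility $\sigma$, whenever the initial profile and the closed-loop drift are $\Lambda$-Lipschitz. The dependence on the law is absorbed into the time variable. No common bound is imposed on the location of the laws.

**Corollary 4.1.** *Let $\rho$ be a non-atomic probability measure carried by $\mathcal D_\sigma$, and let $0<\varepsilon\le1$. The least $r\ge1$ such that $\mathcal E_r(V,\rho)\le\varepsilon^2$ for all $V\in\mathcal L(\rho)$ is comparable to*
$$N(\varepsilon)=\varepsilon^{-1}(1+\sigma/\varepsilon)^d,$$
*with constants depending only on $d$, $\Lambda$ and $T$.*

*Proof.* Constants may now depend on $d,\Lambda,T$. Let $x_t(u)$ solve the equation without noise, and write $X_t=x_t(U)+\sigma Y_t$. Then $Y_0=0$ and $dY_t=\tilde b_t\,dt+dW_t$, with $|\tilde b_t|\le\Lambda|Y_t|$. By Grönwall's lemma, $x_T$ is $C$-Lipschitz and $\sup_t|Y_t|\le e^{\Lambda T}\sup_t|W_t|$. Let $\mu$ be the law of $(U,X_T)$.

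Pierce's lemma [10, Section 6] states that a law on $\mathbb R^d$ with bounded third moment has a $k$-point quantizer $(y_j)$ with quadratic error at most $Ck^{-1/d}$. Apply it to $Y_T$, and use the points $(i/l,\ x_T(i/l)+\sigma y_j)$ for $i\in[l]$. This gives $e_{lk}(\mu)\le C(l^{-1}+\sigma k^{-1/d})$. Thus $e_n(\mu)\le\varepsilon$ whenever $n\ge CN(\varepsilon)$.

By Girsanov's theorem, the law of $(U,Y_T)$ has relative entropy at most $\frac12\mathbb E\int_0^T|\tilde b_t|^2dt\le C$ with respect to $\gamma=\lambda\otimes\mathrm{Law}(W_T)$. In particular, $\mu$ has a Lebesgue density, so $\rho$ is dominated. The entropy inequality also gives $\eta=\eta(d,\Lambda,T)>0$ such that $(U,Y_T)$ falls in any set of $\gamma$-measure at most $\eta$ with probability at most $1/2$.

The preimage of a union of $n$ balls of radius $s>0$ under $(u,y)\mapsto(u,x_T(u)+\sigma y)$ has $\gamma$-measure at most
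$$Cns\min(1,s/\sigma)^d\le Cn/N(s).$$
Hence $e_n(\mu)^2\ge s^2/2$ whenever $n\le N(s)/C$.

Multiplying $\varepsilon$ by a constant changes $N(\varepsilon)$ by at most a constant factor. Both bounds now follow from Theorem 2.1. ∎

The state dimension thus enters the exponent only when the requested accuracy is finer than the noise level, however widely the training laws are spread.

## Appendix A. Proof of Lemma 2.3

**Step n°1: The dictionary.**

Choose $\phi\in C_c^\infty(\mathbb R^m)$ with $\sum_{p\in\mathbb Z^m}\phi(\cdot-p)=1$. For $h\in2^{\mathbb Z}$ put $\phi_{h,p}(y)=\phi(y/h-p)$. The *atoms of scale $h$* are the nonzero functions
$$\psi_\alpha(y)=h^{3/2}\,\phi_{h,p}(y)\,\phi_{2h,q}(y)\,\chi(y/h-p),\qquad p,q\in\mathbb Z^m,\quad\chi\in\{1,y_1,\dots,y_m\}.$$
They are indexed by $\alpha=(h,p,q,\chi)\in\mathcal A$, and we write $h_\alpha=h$. We have $|\nabla^j\psi_\alpha|\le Ch^{3/2-j}$ for $j\le2$. A ball of radius $h$ meets the supports of at most $C$ atoms of scale $h$.

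Let $t=|y-y'|>0$. Only atoms whose support contains $y$ or $y'$ can have $\Delta\psi_\alpha(y,y')\ne0$. Use the bounds with $j\le1$ when $h\le t$, and the bound with $j=2$ when $h>t$. This gives
$$\sum_{h_\alpha=h}\Delta\psi_\alpha(y,y')\le C\min(h/t,\ t/h)^{1/2}.\tag{A.1}$$
Define $\Psi=(\psi_\alpha-\tau_0\psi_\alpha)_{\alpha\in\mathcal A}$. Subtracting an affine function does not change $\Delta$, and the sum of (A.1) over $h$ is bounded. Taking $y'=0$ shows that $\Psi$ and its coordinatewise derivatives take values in $\ell^1$. Taking general $y'$ shows that $\Psi$ is $C^1$ and proves (a).

**Step n°2: Expansion in atoms.**

Suppose that $[F]_{\mathbb R^m}\le1$, and let $F^{(h)}=\sum_p\phi_{h,p}\,\tau_{hp}F$. Then
$$F^{(h)}-F^{(2h)}=\sum_{p,q}\phi_{h,p}\,\phi_{2h,q}\,(\tau_{hp}F-\tau_{2hq}F).$$
When $\phi_{h,p}\phi_{2h,q}\not\equiv0$, the affine function in parentheses has value $O(h^{3/2})$ at $hp$ and gradient $O(h^{1/2})$. So $F^{(h)}-F^{(2h)}$ is a combination of atoms of scale $h$, with coefficients bounded by $C$.

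The same Taylor estimates give
$$|F^{(h)}-F|\le Ch^{3/2},\qquad|\nabla(F^{(h)}-F)|\le Ch^{1/2},\qquad|\nabla^2F^{(h)}|\le Ch^{-1/2}.$$
Hence $F^{(h)}-\tau_0F^{(h)}$ tends pointwise to $F-\tau_0F$ as $h\to0$, and to $0$ as $h\to\infty$. By telescoping and homogeneity, every $F$ with $[F]_{\mathbb R^m}<\infty$ can be written
$$F=\tau_0F+F_c,\qquad\|c\|_\infty\le C[F]_{\mathbb R^m}.\tag{A.2}$$

**Step n°3: The set $\Gamma(S)$.**

Let $A\ge2$ be a constant to be chosen. Put $\alpha$ in $\Gamma(S)$ if there are $y,y'\in S$ with
$$y\in\operatorname{supp}\psi_\alpha,\qquad h_\alpha/A\le|y-y'|\le Ah_\alpha .$$
This set increases with $S$. We count it as one counts well-separated pairs [5].

Order $S$ as $y_1,y_2,\dots$, so that each $y_j$ is a point farthest from its predecessors. Let $\delta_j$ be its distance to them, with $\delta_1=\infty$. For every $\eta>0$, each point of $S$ is at distance less than $\eta$ from some $y_j$ with $\delta_j\ge\eta$.

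Given $\alpha\in\Gamma(S)$, apply this to $y$ and $y'$ with $\eta=h_\alpha/(3A)$. We obtain two distinct points. The later one, $y_j$, satisfies
$$h_\alpha/(3A)\le\delta_j\le2Ah_\alpha,\qquad\operatorname{dist}(y_j,\operatorname{supp}\psi_\alpha)\le2Ah_\alpha .$$
For each $j$, the number of such $\alpha$ is bounded in terms of $A$ and $m$. Thus $|\Gamma(S)|\le C(A,m)|S|$.

**Step n°4: Exact interpolation.**

Let $F\in C^1(\mathbb R^m)$. By Whitney's extension theorem, there is $\tilde F\in C^1(\mathbb R^m)$ with the same values and gradients as $F$ on $S$, and with $[\tilde F]_{\mathbb R^m}\le C[F]_S$. This is [24, Chapter VI, Theorem 4], applied after subtracting an affine function and rescaling $S$ to diameter one; the case $|S|=1$ is trivial.

Expand $\tilde F$ by (A.2), and split its coefficients as $c'+c''$, where $c'$ is the part supported in $\Gamma(S)$. Let $y\ne y'$ be points of $S$ at distance $t$. An atom outside $\Gamma(S)$ with scale in $[t/A,At]$ has neither point in its support. Summing (A.1) over the remaining scales gives
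$$[F-F_{c'}]_S=[F_{c''}]_S\le CA^{-1/2}[F]_S,\qquad\|c'\|_\infty\le C[F]_S,$$
with $C$ independent of $A$. Choose $A=A(m)$ so that $CA^{-1/2}\le1/2$. Repeat the construction with $F-F_{c'}$ in place of $F$. All the successive coefficient vectors are supported in $\Gamma(S)$, and the bounds on their norms decay geometrically. Their sum satisfies (b). ∎
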